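# ON SPARSE APPROXIMATE EIGENBASES AND NULL-SPACE BASES FOR MATRICES WITH GRAPHS OF POLYNOMIAL GROWTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a real symmetric or complex Hermitian matrix $A$ whose graph has polynomial growth can be diagonalized, with spectral-norm error at most $\varepsilon\|A\|$, by an orthogonal or unitary matrix with a bounded number of nonzeros in every row and column. The bound depends only on $\varepsilon$ and the growth exponent. No spectral gap or periodicity is assumed, and quasi-uniform meshes of every dimension are covered. Thus the topological invariants that obstruct localized bases do not obstruct sparse ones. If the nonzero eigenvalues are bounded away from zero relative to $\|A\|$, it follows that the null space has a sparse orthonormal approximate basis, and that $A$ is the maximally rank deficient leading block of a sparse saddle-point matrix of nearly optimal condition number. The results are existence theorems, and the sparsity bound is not explicit.

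**Key words.** saddle-point systems, null space, sparse orthogonal matrices, approximate diagonalization, polynomial growth, K-theory

**AMS subject classifications.** 65F50, 65F15, 15A23, 46L80

## 1. Introduction.

Let

$$\mathcal K=\begin{pmatrix}A&B^T\\ B&0\end{pmatrix} \tag{1.1}$$

be nonsingular, with $A\in\mathbb R^{n\times n}$ symmetric and $B\in\mathbb R^{m\times n}$. The nullity of $A$ is then at most $m$. Estrin and Greif [12] call $A$ *maximally rank deficient* when equality holds. In that case they express $\mathcal K^{-1}$, and a family of preconditioners, in terms of a null-space matrix $C$ of $A$. They identify the main limitation as the need for a sparse $C$, or a sparse approximation to it. When the nullity is less than $m$ they also need additional columns, and they note that the eigenvectors one would like to use are dense.

This raises a basic question. Does a sparse matrix have a sparse, well-conditioned basis for its null space, or for any other part of its spectrum, once a small error is allowed? We answer it for a class that includes the matrices of quasi-uniform meshes in any dimension.

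A graph has *growth exponent* $\rho$ if every ball of radius $r\ge2$ contains at most $r^\rho$ vertices. A matrix is *$s$-sparse* if it has at most $s$ nonzeros in each row and each column. Throughout, $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $\|\cdot\|$ is the spectral norm. Over $\mathbb R$, Hermitian means symmetric and unitary means orthogonal.

**THEOREM 1.1.** *For every $\rho$ and $\varepsilon>0$ there is an integer $s=s(\rho,\varepsilon)$ with the following property. If $A\in\mathbb F^{n\times n}$ is Hermitian and its graph has growth exponent $\rho$, then there are an $s$-sparse unitary $Q\in\mathbb F^{n\times n}$ and a real diagonal $\Lambda$ such that*

$$\|A-Q\Lambda Q^*\|\le\varepsilon\|A\| .$$

The matrix $Q$ is exactly unitary and exactly sparse, and $s$ does not depend on $n$.

Sparse null-space bases have a long history in the solution of (1.1); see [5, section 6] and, for approximate bases, [21]. Finding a sparsest exact basis is NP-hard [10]. In the presence of a spectral gap, the *projector* onto an invariant subspace is well approximated by a sparse matrix [4]. Its columns are redundant, however, and the difficulty is to replace them by a well-conditioned basis.

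That difficulty has mostly been studied for *localized* bases, or Wannier bases, in which each vector is concentrated near one point. For gapped operators they exist in one dimension [22], in the real periodic case up to dimension three [23], and in nonperiodic settings under further hypotheses; see [7, 19]. In general they are ruled out by Chern numbers and related invariants [20]. The situation without a gap is similar. Banded Hermitian operators on $\mathbb Z$ can be approximated by nearly banded ones with finite spectrum [2], but on $\mathbb Z^2$ they cannot [17].

Theorem 1.1 shows that these obstructions disappear when we count the nonzeros of a vector and do not ask that they lie close together. A precedent is the Wilson basis [11], which evades the Balian–Low theorem by using functions with two frequency peaks. That construction relies on translation and reflection symmetry, and we assume neither.

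Our main tool is a rearrangement of the indices. We crumple an arbitrary set of $n$ lattice points into a box of higher dimension and volume $O(n)$, so that neighbors remain close and every topological obstruction vanishes. The matrix can then be diagonalized after auxiliary unknowns are added. Because the box is small, there are few enough of these to be removed again by one sparse reflection.

Section 2 gives examples and section 3 sets up notation. The crumpling map is constructed in section 4, and Theorem 1.1 is proved in section 5. In section 6 we return to (1.1), and section 7 discusses limitations.

## 2. Examples.

The following cases indicate the scope of the theorem and the reasons for its form.

**Mesh matrices.** Suppose the unknowns are attached to points of $\mathbb R^d$, with boundedly many in any cube of side $h$, and only unknowns at distance $O(h)$ are coupled. The growth exponent is then independent of $h$. This covers finite difference and finite element matrices of fixed order on quasi-uniform meshes, with arbitrary coefficients and domains. It includes the curl-curl matrix, and the blocks $E^TE$ of norm minimization problems in which $E$ is a mesh operator.

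**Expanders.** Bounded degree alone does not suffice. Let $A$ be the Laplacian of a bounded-degree expander, scaled to norm one, with second eigenvalue $\gamma$. If $\|A-Q\Lambda Q^*\|\le\varepsilon$, then some column $q$ of $Q$ has $q^*Aq\le2\varepsilon$. A unit vector with $s$ nonzeros has $q^*Aq\ge\gamma(1-s/n)$. Hence $s\ge(1-2\varepsilon/\gamma)n$.

**Complex matrices on a square grid.** The supports of the columns of $Q$ cannot be required to have bounded diameter. Suppose they could, and apply this to the truncations of a bounded banded Hermitian operator $a$ on $\ell^2(\mathbb Z^2)$. Since $\det Q\ne0$, the columns can be ordered so that the diagonal of $Q$ has no zeros, which makes $Q$ uniformly banded. An entrywise limit gives a banded unitary $Q$ and a diagonal $\Lambda$ with $\|a-Q\Lambda Q^*\|\le\varepsilon\|a\|$. By rounding $\Lambda$ we find that $a$ is a limit of banded Hermitian operators with finite spectrum. This is false for some $a$ [17, Theorem 3.1].

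## 3. Local operators.

To obtain constants independent of $n$, we work with sequences of matrices. Lattices carry the maximum norm $|\cdot|$.

A *space* $X$ is a sequence $(X_i)$ of finite, possibly empty, subsets of one lattice $\mathbb Z^d$. We usually suppress $i$. The words "bounded" and "finitely many values," and the symbol $\lesssim$, always refer to bounds independent of $i$. An *embedding* $X\to X'$ is a sequence of injections with a common Lipschitz constant. The two lattices may differ, and distant points may become close. Boundedly many disjoint copies of subsets of $X$ again form a space, inside $X\times\{0,\dots,N\}\subset\mathbb Z^{d+1}$.

An *operator* on $X$ is a bounded sequence $a=(a_i)$ of matrices over $\mathbb F$ indexed by $X_i$, with norm $\sup_i\|a_i\|$. It is *$r$-local* if $a_{xy}=0$ for $|x-y|>r$, and *local* if this holds for some $r$. The norm closure of the local operators is a real or complex C\*-algebra $\mathfrak A(X)$, a version of the uniform Roe algebra. An embedding induces a homomorphism $\mathfrak A(X)\to\mathfrak A(X')$ by padding with zeros.

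For $S\subset X$, let $1_S$ be the coordinate projection. Let $\mathfrak J(S)$ be the closure of the local operators whose nonzero rows and columns lie within a bounded distance of $S$. It is an ideal of $\mathfrak A(X)$. For Hermitian $a$, let $\nu(a;t,\eta)$ be the number of eigenvalues of $a_i$ in $[t-\eta,t+\eta]$.

The first lemma is well known; see [24].

**LEMMA 3.1.** *Given $a\in\mathfrak A(X)$ and $\eta>0$, there is $\delta>0$ such that $\|a1_Z\|\le\eta$ whenever $\|ae_x\|<\delta$ for all $x\in Z$.*

*Proof.* Truncate $a$ to the diagonal blocks of a grid of cubes of side $r$, and average over the shifts of the grid. The result $a^{(r)}$ has entries $a_{xy}\prod_k(1-|x_k-y_k|/r)_+$. The map $a\mapsto a^{(r)}$ is a contraction, and $a^{(r)}\to a$ for local $a$, hence for all $a\in\mathfrak A(X)$. Fix $r$ with $\|a-a^{(r)}\|\le\eta/2$. Row and column sums give $\|a^{(r)}1_Z\|\le(2r+1)^d\delta$. ∎

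**LEMMA 3.2.** *Let $a\in\mathfrak A(X)$ be Hermitian, $t\in\mathbb R$, and $\eta>0$. There is $S\subset X$ such that*

(i) $\nu(a;t,\eta)\le|S|\lesssim\nu(a;t,2\eta)$;

(ii) *for each $x\in S$ there is a unit vector $v$, supported within a bounded distance of $x$, with $\|(a-t)v\|\le3\eta$;*

(iii) *the spectrum of $a$ in $\mathfrak A(X)/\mathfrak J(S)$ does not meet $[t-\eta,t+\eta]$.*

*Proof.* Let $\varphi:\mathbb R\to[0,1]$ be continuous, equal to 1 on $[t-\eta,t+\eta]$, and zero outside $[t-2\eta,t+2\eta]$. Put $S=\{x:\|\varphi(a)e_x\|\ge\delta\}$, with $\delta$ so small that $\|\varphi(a)1_{X\setminus S}\|\le1/2$. Then $\varphi(a)$ has norm at most $1/2$ in the quotient, which gives (iii).

A nonzero vector fixed by $\varphi(a)$ cannot vanish on $S$, and $\delta^2|S|\le\operatorname{tr}\varphi(a)^2\le\nu(a;t,2\eta)$. This gives (i).

For $x\in S$, the normalization of $\varphi(a)e_x$ has residual at most $2\eta$. Since $\|\varphi(a)e_x\|\ge\delta$, replacing $\varphi(a)$ by a sufficiently close local operator gives (ii). ∎

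We will use a theorem of Krauthgamer and Lee [15]: *a finite graph with growth exponent $\rho$ has an injection into $\mathbb Z^d$ that sends adjacent vertices to points at distance one, where $d$ depends only on $\rho$.* It turns the matrices of Theorem 1.1 into local operators. It also lets us rearrange part of a space without tearing the rest.

**LEMMA 3.3.** *Let $S\subset X$ and let $f:S\to T$ be an embedding. The union $W$ of $X$ and $T$, with each $x\in S$ identified with $f(x)$, can be made into a space so that $X\to W$ and $T\to W$ are embeddings.*

*Proof.* Enclose $X_i\subset\mathbb Z^d$ and $T_i\subset\mathbb Z^e$ in boxes $\Omega$ and $\Omega'$. In each box join points at distance one, and glue the two graphs along $f$. Let $L\ge1$ be a Lipschitz constant for $f$.

A path in $\Omega$ between points of $S$ can be replaced by a path in $\Omega'$ at most $L$ times as long. So a ball of radius $r$ in the glued graph contains at most $(2Lr+1)^e$ points of $\Omega'$. Every other point of the ball is within distance $r$, in $\Omega$, of one of these points or of the center. The glued graphs therefore have a common growth exponent, and [15] applies. ∎

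## 4. Crumpling an index set.

### 4.1. Packing into a small box.

We construct a map with bounded fibers that lies within $O(2^j)$ of an extremely flat map, for every $j$. Applying the local lemma one scale at a time is an idea found in [15, 16].

**LEMMA 4.1.** *Let $S\subset\mathbb Z^d$ be finite and nonempty, let $D=d(d+3)+3$, and let $J\ge0$ be the least integer with $2^{JD}\ge|S|$. There are maps $G_j:\mathbb Z^d\to[0,2^j]^D$, $0\le j\le J$, with Lipschitz constants at most $d\,2^{-(d+2)j}$, such that the fibers of*

$$f=\lfloor G_0+\dots+G_J\rfloor:S\to\mathbb Z^D$$

*have size bounded in terms of $d$ alone.*

*Proof.* Let $R_j=2^{(d+3)j}$. Assign independent uniform values in $[0,2^j]^D$ to the nodes of $R_j\mathbb Z^d$, and let $G_j$ be their multilinear interpolant. The Lipschitz bound holds for every outcome. At each $x$ some node has weight at least $2^{-d}$, so $G_j(x)$ falls in any given unit cube with probability at most $2^{(d-j)D}$.

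Write $F_j=G_j+\dots+G_J$, with $F_{J+1}=0$. For $y\in\mathbb Z^D$ let

$$\mu_j(y)=\mathbb E\big[\,|f^{-1}(y)|\ \big|\ G_j,\dots,G_J\big].$$

Then $\mu_{J+1}\le|S|2^{(d-J)D}\le2^{dD}$. Put $M=2^{dD}+1$. Since $|f-F_j|\le2^j$ for every outcome, the bound $\mu_j\le M$ implies

$$\#\{x\in S:|F_j(x)-y|\le2^j\}\le M(2^{j+2}+1)^D\quad\text{for all }y. \tag{4.1}$$

We claim that, for some $j_0=j_0(d)\ge1$, the maps $G_J,\dots,G_{j_0}$ can be fixed in turn so that $\mu_j\le\mu_{j+1}+2^{-j}$ everywhere. In particular, $\mu_j\le M$ at every stage.

Suppose the maps above level $j$ are fixed. We have $\mu_j(y)=\sum_{x\in S}\xi_x$, where $\xi_x$ is the conditional probability that $f(x)=y$. It is a function of $G_j(x)$, and the randomness of $G_{j-1}$ gives $\xi_x\le2^{(d-j+1)D}$. The sum of the $\xi_x$ over one half-open cell of $R_j\mathbb Z^d$ is thus at most

$$R_j^d\,2^{(d-j+1)D}=2^{(d+1)D}2^{-3j}.$$

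Divide the cells into $2^d$ parity classes. Within a class the cells share no nodes, so their sums are independent, and their total mean is at most $M$. Bernstein's inequality, applied to each class with deviation $2^{-j-d}$, yields

$$\Pr\big[\mu_j(y)>\mu_{j+1}(y)+2^{-j}\big]\le2^d\exp(-c\,2^j),\qquad c=c(d)>0. \tag{4.2}$$

The event in (4.2) involves only points with $|F_{j+1}(x)-y|\le2^{j+1}$. By (4.1) at level $j+1$ there are $O(2^{jD})$ of them. Each point depends on $2^d$ nodes, each node affects $O(R_j^d)$ points, and each point is involved in $O(2^{jD})$ events. So each event shares variables with at most $2^{O(j)}$ others, and only finitely many events are nonempty. For $j\ge j_0(d)$, the Lovász local lemma [1, Chapter 5] gives an outcome that avoids all of them. This proves the claim.

Set the remaining $G_j$ to zero. If $J\ge j_0$, then (4.1) at level $j_0$ bounds the fibers. If $J<j_0$, then $|S|$ itself is bounded. ∎

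### 4.2. Filling cycles.

We use the uniformly finite homology of Block and Weinberger [6]. A *$p$-simplex* of $X$ is an ordered tuple $(x_0,\dots,x_p)$ of points, with the usual boundary $\partial$. Tuples with two equal consecutive entries are set to zero.

For $\Gamma=\mathbb Z$ or $\mathbb Z/2$, let $C_p(X;\Gamma)$ consist of the sequences of $p$-chains with bounded coefficients and simplices of bounded diameter. Its homology is $H_p(X;\Gamma)$. For two maps $g,g'$, the *prism operator*

$$(x_0,\dots,x_p)\mapsto\sum_k(-1)^k(gx_0,\dots,gx_k,g'x_k,\dots,g'x_p)$$

is a chain homotopy from $g_*$ to $g'_*$. If $p\ge1$, it vanishes on every simplex on which $g$ and $g'$ are both constant.

**PROPOSITION 4.2.** *Every space $S$ in $\mathbb Z^d$ has an embedding $S\to T$ with $|T|\lesssim|S|$ that induces zero on $H_p(\,\cdot\,;\Gamma)$ for $1\le p\le d$ and $\Gamma=\mathbb Z,\ \mathbb Z/2$.*

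*Proof.* For each nonempty $S_i$ take $f$ and $F_j$ from Lemma 4.1, and let $\Omega=\{0,\dots,2^{J+2}\}^D$. Then $|\Omega|\lesssim|S|$. Numbering the points in each fiber turns $f$ into an embedding into $T=\Omega\times\{0,\dots,N\}$, with $N$ bounded. This embedding is within a bounded distance of $x\mapsto(f(x),0)$. It therefore suffices to show that $f_*$ is zero in the homology of $\Omega$.

*Step 1: subdivision.* For a box $\Delta$, let $\mathcal R(\Delta)$ be the complex of simplices of diameter at most one. Place the lower corner of $\Delta$ at the origin and consider the coordinatewise maps $y\mapsto\min(y,k)$. The prisms between consecutive maps stay in $\mathcal R(\Delta)$. Hence $\mathcal R(\Delta)$ is acyclic, and a reduced $p$-cycle $z$ has a filling of $\ell^1$-norm at most $(p+1)\operatorname{diam}(\Delta)\|z\|_1$.

Define $\Theta$ to be the identity on vertices. Inductively, let $\Theta\tau$ be this filling of $\Theta\partial\tau$ in the bounding box of $\tau$. Then $\Theta$ is an integral chain map that commutes with translations, and

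$$\|\Theta\tau\|_1\lesssim(\operatorname{diam}\tau)^{p}\quad\text{for a $p$-simplex $\tau$},\quad 1\le p\le d+1. \tag{4.3}$$

The same induction, in the complex of all simplices of the bounding box, gives a translation-invariant chain homotopy from $\Theta$ to the identity. There are finitely many simplices of a given dimension and diameter up to translation, so this homotopy preserves uniformly finite chains.

Thus, given a cycle $c\in C_p(S;\Gamma)$, we need only fill $\Theta f_*c$ in $\mathcal R(\Omega)$ with bounded coefficients. For $\Gamma=\mathbb Z/2$ any filling will do. Let $\Gamma=\mathbb Z$.

*Step 2: a bounded real filling.* Choose independently $\theta$ uniform in $[0,1)^D$ and $v_j$ uniform in $\{0,\dots,2^j-1\}^D$. Put $f_{-1}=f$ and

$$f_j=\lfloor F_j+\theta\rfloor+v_0+\dots+v_j,\qquad 0\le j\le J+1.$$

These maps take values in $\Omega$ and satisfy $|f_j-f|\le2^{j+2}$. The last one is constant. If $h_j$ is the prism operator from $f_j$ to $f_{j+1}$, then

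$$\Theta f_*c=\partial b,\qquad b=-\sum_{j=-1}^J\Theta h_jc .$$

We show that $\mathbb Eb$ has bounded coefficients. The term $j=-1$ is bounded for every outcome.

Let $j\ge0$, and let $\sigma$ be a simplex of $c$. Both $F_j$ and $F_{j+1}$ vary by $O(2^{-(d+2)j})$ on $\sigma$. Hence $f_j$ and $f_{j+1}$ are constant on $\sigma$, and $h_j\sigma=0$, except on an event of probability $O(2^{-(d+2)j})$ that depends only on $\theta$. In all cases (4.3) gives $\|\Theta h_j\sigma\|_1\lesssim2^{(d+1)j}$. Changing $v_j$ merely translates this chain. The expected absolute value of its coefficient at a fixed simplex $\tau$ is therefore

$$O\big(2^{-jD}\,2^{(d+1)j}\,2^{-(d+2)j}\big)=O(2^{-jD}2^{-j}).$$

The coefficient is zero unless $f(\sigma)$ lies within $O(2^j)$ of $\tau$. Since $f$ has bounded fibers, this leaves $O(2^{jD})$ simplices $\sigma$. Level $j$ thus contributes $O(2^{-j})$, and the sum over $j$ is bounded.

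*Step 3: rounding.* We use a device that also appears in [9]. Fix one outcome $b$. The real chain $b-\mathbb Eb$ is a cycle in $\mathcal R(\Omega)$, so it equals $\partial w$ for a real chain $w$ in that complex. Then

$$b-\partial\lfloor w\rfloor=\mathbb Eb+\partial(w-\lfloor w\rfloor)$$

is a filling of $\Theta f_*c$. The left side is integral and the right side is bounded. ∎

### 4.3. Passing to K-theory.

We use the standard properties of K-theory for real and complex C\*-algebras; see [25] for the real case. Each group $K_q(\mathbb F)$ is $\mathbb Z$, $\mathbb Z/2$, or zero, and $K_{-1}(\mathbb F)=0$.

We also use Kasparov's spectral sequence [14, section 6.10]; see also [3]. *For an action of $\mathbb Z^D$ on a real or complex C\*-algebra $\mathfrak F$, there is a spectral sequence*

$$E^2_{pq}=H_p(\mathbb Z^D;K_q(\mathfrak F))\ \Longrightarrow\ K_{p+q}(\mathfrak F\rtimes\mathbb Z^D), \tag{4.4}$$

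*natural for equivariant homomorphisms, whose lowest filtration step is the image of $K_*(\mathfrak F)$.* It comes from the Thom isomorphism and the skeleton filtration of the mapping torus. The nonseparable case follows by inductive limits.

The connection between uniformly finite homology and the K-theory of uniform Roe algebras is known [8]. We derive the natural form that we need.

**LEMMA 4.3.** *Let $X$ be a space and let $\pi:X\to\mathbb Z^D$ be injective and uniformly Lipschitz. Then $H_p(X;\Gamma)=0$ for $p>D$, and there is a spectral sequence*

$$E^2_{pq}=H_p(X;K_q(\mathbb F))\ \Longrightarrow\ K_{p+q}(\mathfrak A(X)),$$

*natural for embeddings that commute with the maps to $\mathbb Z^D$. Its lowest filtration step is zero in $K_{-1}$, and is generated by classes of diagonal projections in $K_0$.*

*Proof.* For $y\in\mathbb Z^D$ and $r\ge1$, consider the set $\{x\in X_i:|\pi(x)-y|\le r\}$. Split it into components by joining points at distance at most $r$ in $X$. For fixed $r$, the components have bounded size and diameter.

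Let $\mathfrak F_r$ consist of the bounded families $(a_{i,y})$ of matrices that are supported on these sets and are block diagonal with respect to their components. The algebras $\mathfrak F_r$ increase with $r$. Translation of $y$ defines an action of $\mathbb Z^D$ on the closure $\mathfrak F$ of their union.

Represent $\mathfrak F\rtimes\mathbb Z^D$ on $\bigoplus_i\ell^2(X_i\times\mathbb Z^D)$, with $\mathfrak F$ acting fiberwise and the group acting by translation. This is the regular representation induced by evaluation at $y=0$. It is faithful, because the translates of that evaluation separate $\mathfrak F$ and the group is amenable.

In the coordinates $(x,\,y-\pi(x))$, the image is the tensor product of $\mathfrak A(X)$ with the compact operators on $\ell^2(\mathbb Z^D)$. Indeed, an element of $\mathfrak F_r$ times a translation is a finite matrix of local operators. Conversely, such a finite matrix changes $y$ by only finitely many different amounts, so it is a finite sum of such products. The right side of (4.4) is therefore $K_*(\mathfrak A(X))$.

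Each $\mathfrak F_r$ is a finite direct sum of matrix algebras over algebras $\ell^\infty$. With $\Gamma=K_q(\mathbb F)$, the group $K_q(\mathfrak F_r)$ thus consists of the functions from the set of all components to $\Gamma$ that take finitely many values. This proves the assertions about the lowest step.

Let $\mathcal C_{s,r}$ be the group of families $(c_{i,y})$ of $s$-chains with bounded coefficients in $\Gamma$, each simplex lying in one component. Coning to a vertex of each component shows that $\mathcal C_{\bullet,r}$ is a resolution of the group of functions just described. Hence $\mathcal C_\bullet=\bigcup_r\mathcal C_{\bullet,r}$ is a resolution of $K_q(\mathfrak F)$ by $\mathbb Z^D$-modules.

Recording $y-\pi(x_0)$ for each simplex identifies $\mathcal C_s$ with the induced module $C_s(X;\Gamma)\otimes\mathbb Z[\mathbb Z^D]$. Induced modules have no higher group homology, and summation over $y$ identifies the complex of coinvariants with $C_\bullet(X;\Gamma)$. Hence $H_p(\mathbb Z^D;K_q(\mathfrak F))=H_p(X;\Gamma)$. For either choice of $\Gamma$, the same resolution expresses $H_p(X;\Gamma)$ as a homology group of $\mathbb Z^D$, so it vanishes for $p>D$. All the constructions commute with the stated embeddings. ∎

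**THEOREM 4.4.** *Every space $S$ has an embedding $S\to T$ with $|T|\lesssim|S|$ such that*

(i) *the map $K_{-1}(\mathfrak A(S))\to K_{-1}(\mathfrak A(T))$ is zero;*

(ii) *the image of $K_0(\mathfrak A(S))$ in $K_0(\mathfrak A(T))$ lies in the subgroup generated by diagonal projections.*

*Proof.* Let $S$ lie in $\mathbb Z^d$. Apply Proposition 4.2 $d$ times to obtain

$$S=S^0\to S^1\to\dots\to S^d=T.$$

The lattice dimensions increase, so each map is zero on $H_p$ for $1\le p\le d$. Apply Lemma 4.3 to every $S^k$, using its map into the lattice of $T$. Since $H_p(S;\Gamma)=0$ for $p>d$, every class in $K_*(\mathfrak A(S))$ has filtration degree at most $d$. Each map sends filtration degree $p$ into degree $p-1$ for $1\le p\le d$. After $d$ maps, the class is in the lowest step. ∎

## 5. Sparse diagonalization.

We first diagonalize after adding a direct summand, and then remove the summand. This pattern is familiar from the stable uniqueness theorems of operator algebra [18]. Here the essential point is to count the added unknowns separately at each eigenvalue.

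### 5.1. Auxiliary unknowns.

Let $a\in\mathfrak A(X)$ and $b\in\mathfrak A(X')$ be Hermitian. We write $a\to_\eta b$ if there are an embedding $X\to X'$, a local unitary $U$ on $X'$, and a real diagonal operator $\Xi$ on $X'\setminus X$ with finitely many values, such that

$$\|a\oplus\Xi-UbU^*\|\le\eta,\qquad \nu(\Xi;t,0)\lesssim\nu(a;t,\eta)\quad\text{for all }t. \tag{5.1}$$

The indices in $X'\setminus X$ are called *auxiliary*.

**LEMMA 5.1.** *If $a\to_\eta b$ and $b\to_{\eta'}c$, then $a\to_{2\eta+\eta'}c$.*

*Proof.* Use $\Xi\oplus\Xi'$ and $(U\oplus I)U'$. The latter is local because embeddings preserve locality. The errors add. By Weyl's inequality and the fact that $\Xi$ has finitely many values,

$$\nu(\Xi';t,0)\lesssim\nu(b;t,\eta')\le\nu(a\oplus\Xi;t,\eta+\eta')\lesssim\nu(a;t,2\eta+\eta').\qquad∎$$

### 5.2. Opening a spectral gap.

**LEMMA 5.2.** *Let $a\in\mathfrak A(X)$ be Hermitian, $t\in\mathbb R$, and $\eta>0$. Then $a\to_{2\eta}c$, with $U=I$ and $\Xi=tI$, for some $c$ whose spectrum does not contain $t$.*

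*Proof.* We may take $t=0$. Let $S$ be given by Lemma 3.2. By functional calculus define

$$h=\max(-1,\min(1,a/\eta)),\qquad g=(I-h^2)^{1/2},\qquad p=(I+h)/2 .$$

By Lemma 3.2(iii), $g\in\mathfrak J(S)$, and $p$ is a projection modulo $\mathfrak J(S)$.

Take $S\to T$ from Theorem 4.4, and form $W=X\cup T$ as in Lemma 3.3. Write $\equiv$ for congruence modulo the ideal $\mathfrak J(T)$ of $\mathfrak A(W)$, or modulo matrices over it.

The ideal $\mathfrak J(S)\subset\mathfrak A(X)$ is the inductive limit of the algebras of the bounded neighborhoods of $S$. Each of these contains $\mathfrak A(S)$ as a full corner, since the neighborhood splits into boundedly many sets that inject into $S$ with bounded displacement. Hence $K_{-1}(\mathfrak A(S))\to K_{-1}(\mathfrak J(S))$ is onto. The map $\mathfrak A(S)\to\mathfrak J(T)$ factors through $\mathfrak A(T)$. Therefore $K_{-1}(\mathfrak J(S))\to K_{-1}(\mathfrak J(T))$ is zero.

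By naturality of the boundary map, the class of $p$ in $K_0(\mathfrak A(W)/\mathfrak J(T))$ has zero boundary, so it comes from $K_0(\mathfrak A(W))$. A projection with this property lifts to a projection after identity and zero blocks are appended. Thus, on boundedly many copies of $W$, there is a Hermitian $w$ with

$$w^2=I,\qquad w\equiv h\oplus E,$$

where $E$ is diagonal with entries $\pm1$. Set

$$b=\begin{pmatrix}a&\eta g\\ \eta g&-\eta h\end{pmatrix}\oplus\eta w .$$

At an eigenvalue $\lambda$ of $a$, the first summand has eigenvalues $\pm\eta$ if $|\lambda|\le\eta$. Otherwise it has eigenvalues $\lambda$ and $-\eta\operatorname{sign}\lambda$. So

$$|b|\ge\eta I,\qquad\|b-a\oplus0\|\le2\eta,\qquad b\equiv a\oplus\eta(-h\oplus h\oplus E).$$

On the two auxiliary copies of $X$ let

$$R=\exp\left(\frac\pi2\begin{pmatrix}0&-p\\ p&0\end{pmatrix}\right)\equiv\begin{pmatrix}I-p&-p\\ p&I-p\end{pmatrix},$$

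and extend this unitary by the identity. We have $R^*(-h\oplus h)R\equiv I\oplus(-I)$. Hence

$$R^*bR=(a\oplus\eta E')+k,$$

where $E'$ is a diagonal sign operator and $k\equiv0$.

Let $X'$ consist of the original indices $X$ and the auxiliary indices within distance $r$ of $T$. For large $r$ we have $\|k-1_{X'}k1_{X'}\|\le\eta/2$. If $c$ is the principal submatrix of $R^*bR$ on $X'$, then $R^*bR$ is within $\eta/2$ of the direct sum of $c$ and a diagonal operator. Hence $|c|\ge(\eta/2)I$.

Since $R$ commutes with $a\oplus0$, we also have $\|c-a\oplus0\|\le2\eta$. Finally,

$$|X'\setminus X|\lesssim|T|\lesssim|S|\lesssim\nu(a;0,2\eta).\qquad∎$$

### 5.3. Diagonalizing the spectral projections.

**LEMMA 5.3.** *If $b\in\mathfrak A(X)$ is Hermitian with finite spectrum, then for every $\eta>0$ there is a diagonal $\Lambda$ with $b\to_\eta\Lambda$.*

*Proof.* Write $b=\sum_{j=1}^Mt_jp_j$ in terms of its spectral projections. Suppose that $p_1,\dots,p_{k-1}$ are diagonal, with $k<M$. By Lemma 5.1 and induction, it suffices to make $p_k$ diagonal as well, with arbitrarily small error and no new eigenvalues. Let $X^\circ$ be the set of indices on which $p_1,\dots,p_{k-1}$ vanish. All changes will be confined to $X^\circ$ and to new indices.

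Regard $p=p_k$ as an operator on $X^\circ$. Partition $X^\circ$ into

$$X^0=\{p_{xx}<\delta\},\qquad X^1=\{p_{xx}>1-\delta\},\qquad S=\{\delta\le p_{xx}\le1-\delta\}.$$

By Lemma 3.1, $p1_{X^0}$ and $(I-p)1_{X^1}$ tend to zero with $\delta$. For small $\delta$, therefore, $p$ is within $\eta$ of $0\oplus I\oplus p'$ for a projection $p'\in\mathfrak A(S)$. Taking traces gives

$$\delta|S|\le\min\Big(\operatorname{rank}p_k,\ \sum_{j>k}\operatorname{rank}p_j\Big). \tag{5.2}$$

Take $S\to T$ from Theorem 4.4. The class of $p'$ becomes a difference of classes of diagonal projections in matrices over $\mathfrak A(T)$. By the definition of $K_0$, there are disjoint sets of new indices $Y^0,Y^1$, lying in boundedly many copies of $T$, and an operator $V\in\mathfrak A(S\cup Y^1\cup Y^0)$ with

$$V^*V=1_{Y^0},\qquad VV^*=p'+1_{Y^1}.$$

These two projections are orthogonal to each other. Hence the unitary $\exp(\frac\pi2(V-V^*))$ conjugates the first into the second.

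This unitary is a limit of local unitaries. To see this, approximate the exponent by a local skew-Hermitian operator. An edge coloring of its graph writes that operator as a finite sum of skew-Hermitian operators, each a direct sum of blocks of order at most two. Their exponentials are local, and the Lie product formula converges in norm.

By Lemma 3.3, we may regard $X\cup Y^1\cup Y^0$ as one space. Let $\Xi$ equal $t_k$ on $Y^1$. On $Y^0$, let it equal an eigenvalue $t_j$, $j>k$, of largest multiplicity in $b_i$. The count in (5.1) follows from (5.2).

We have found a local unitary $U$ such that the spectral projection of $U^*(b\oplus\Xi)U$ at $t_k$ is within $2\eta$ of a diagonal projection. Two projections this close are conjugate by a unitary of the algebra within $O(\eta)$ of $I$. This last conjugation changes the operator by $O(\eta\|b\|)$ and completes the induction step. ∎

**PROPOSITION 5.4.** *For every Hermitian $a\in\mathfrak A(X)$ and $\eta>0$ there is a diagonal $\Lambda$ with $a\to_\eta\Lambda$.*

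*Proof.* Let $\eta\le1/2$. Choose points $t_1<\dots<t_M$, spaced at most $\eta$ apart, with $t_1<-\|a\|-1$ and $t_M>\|a\|+1$. Apply Lemma 5.2 at these points in turn. Take each tolerance small enough to keep the earlier gaps open and, by Lemma 5.1, to obtain $a\to_\eta b$ in the end.

By (5.1), $\|b\|\le\|a\|+2\eta$. The spectrum of $b$ avoids every $t_j$, so functional calculus gives an operator with finite spectrum within $\eta$ of $b$. Lemmas 5.3 and 5.1 now give $a\to_{7\eta}\Lambda$, and $\eta$ was arbitrary. ∎

### 5.4. Removing the auxiliary unknowns.

We cut the lattice into large cubes. Auxiliary indices in the interior of a cube can be deleted within that cube. The few near the faces are first exchanged with approximate eigenvectors of $a$ that lie in the interiors.

**PROPOSITION 5.5.** *Let $a$ be local and Hermitian, and suppose $a\to_\eta\Lambda'$ with $\Lambda'$ diagonal. Then there are unitary matrices $Q_i$ and real diagonal matrices $\Lambda_i$ with $\|a_i-Q_i\Lambda_iQ_i^*\|\le10\eta$, where all the $Q_i$ are $s$-sparse for one $s$.*

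*Proof.* Use the notation of (5.1), with $X'\subset\mathbb Z^D$, and measure distances in $X'$. Put $\tilde a=a\oplus\Xi$ and $\hat a=U\Lambda'U^*$. Let $t_1,\dots,t_M$ be the values of $\Xi$, taken on the sets $Y_1,\dots,Y_M$.

Lemma 3.2 gives sets $S_k\subset X$ and constants $L,r$ with the following properties. First, $|Y_k|\le L|S_k|$. Second, each $x\in S_k$ has a unit vector $v_{k,x}$ on $X$, supported within distance $r$ of $x$, with $\|(a-t_k)v_{k,x}\|\le3\eta$. Increase $r$ so that $a$ and $U$ are $r$-local, and choose $\delta>0$ with

$$\delta\big(1+ML(8r+1)^D\big)<1. \tag{5.3}$$

Partition $\mathbb Z^D$ into cubes of side $\ell$. Call a point *good* if its ball of radius $2r$ lies in one cube, and *bad* otherwise. Under a random shift of the grid, a point is bad with probability at most $4rD/\ell$. By Markov's inequality, for a large $\ell$ independent of $i$, some shift makes at most a fraction $\delta$ of each $Y_k$ and each $S_k$ bad.

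To each bad $y\in Y_k$ we assign a good partner $x(y)\in S_k$, with all partners more than $4r$ apart. This can be done greedily, treating the values of $k$ in order of increasing $|S_k|$. At stage $k$, at most $ML\delta|S_k|$ partners have been chosen. Each excludes at most $(8r+1)^D$ points, so (5.3) leaves a choice.

Write $v_y=v_{k,x(y)}$. These vectors have disjoint supports, and so do their residuals. Let $Z$ have the orthonormal columns $(v_y-e_y)/\sqrt2$, one for each bad auxiliary index $y$. Then $\|\tilde aZ-Z\Xi_{\rm bad}\|\le3\eta/\sqrt2$. The reflection

$$\Sigma=I-2ZZ^*$$

has boundedly many nonzeros in each row and column. It exchanges $v_y$ with $e_y$, and

$$\|\Sigma\tilde a\Sigma-\tilde a\|=2\|\tilde aZZ^*-ZZ^*\tilde a\|\le9\eta . \tag{5.4}$$

Let $\mathcal N$ be the span of the $v_y$ for bad auxiliary $y$ and the $e_y$ for good auxiliary $y$. Then $\Sigma$ maps $\mathcal N$ onto $\ell^2(X'\setminus X)$, and hence maps $\mathcal N^\perp$ onto $\ell^2(X)$.

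For each cube $\Delta$ let $\mathcal H_\Delta=\operatorname{span}\{Ue_x:x\in\Delta\cap X'\}$. These subspaces form an orthogonal decomposition that is invariant under $\hat a$. Each of the vectors spanning $\mathcal N$ lies in one of them, because its image under $U^*$ is supported in one cube. Consequently

$$\mathcal N^\perp=\bigoplus_\Delta(\mathcal H_\Delta\cap\mathcal N^\perp).$$

In each summand choose an orthonormal eigenbasis of the compression of $\hat a$, and collect these vectors in a matrix $G$. Then $\Lambda=G^*\hat aG$ is diagonal. Each cube contributes at most $\ell^D$ columns, all supported within distance $r$ of it. So $G$ has boundedly many nonzeros in each row and column.

The columns of $\Sigma G$ form an orthonormal basis of $\ell^2(X)$. Deleting the auxiliary rows, which are zero, leaves a sparse unitary $Q$. By (5.1) and (5.4),

$$\|Q^*aQ-\Lambda\|=\|G^*(\Sigma\tilde a\Sigma-\hat a)G\|\le10\eta.\qquad∎$$

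*Proof of Theorem 1.1.* Suppose the theorem fails for some $\mathbb F$, $\rho$, and $\varepsilon$. For each $i$, choose a matrix $A_i$ of norm one that satisfies the hypotheses and admits no $i$-sparse $Q$. By [15], the sequence $(A_i)$ is a local operator on a space. Propositions 5.4 and 5.5, with $\eta=\varepsilon/10$, give one sparsity bound for all $i$. This is a contradiction. ∎

## 6. Null-space matrices and saddle-point systems.

In this section $A$ is real symmetric, $\|A\|=1$, and the graph of $A$ has growth exponent $\rho$. The complex case is the same.

**COROLLARY 6.1.** *Suppose $A$ has nullity $m\ge1$ and its nonzero eigenvalues have modulus at least $\gamma$, where $0<\gamma\le1$. For $0<\theta<1$ there is an $s(\rho,\gamma\theta/4)$-sparse matrix $C\in\mathbb R^{n\times m}$ with*

$$C^TC=I,\qquad\|C-C_0\|\le\theta,$$

*where the columns of $C_0$ are an orthonormal basis of $\ker(A)$.*

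*Proof.* Apply Theorem 1.1 with $\varepsilon=\gamma\theta/4$. By Weyl's inequality, exactly $m$ entries of $\Lambda$ lie in $[-\varepsilon,\varepsilon]$. Let $C$ consist of the corresponding columns of $Q$. Then $\|AC\|\le2\varepsilon$.

If $P$ is the orthogonal projector onto $\ker(A)$, it follows that $\|(I-P)C\|\le\theta/2$. The singular values of $PC$ therefore lie in $[1-\theta/2,1]$, and its polar factor is the required $C_0$. ∎

Next we ask how well conditioned (1.1) can be when $A$ is given and $B$ may be chosen. For related questions on the conditioning of these matrices, see [13]. It turns out that requiring $B$ to be sparse costs almost nothing.

**COROLLARY 6.2.** *Let $A$ have nullity $m\ge1$, and let $\gamma$ be the least modulus of a nonzero eigenvalue. Every nonsingular matrix (1.1) with $B\in\mathbb R^{m\times n}$ has condition number $\kappa(\mathcal K)\ge1/\gamma$. For $0<\theta<1$ there is an $s(\rho,\gamma^2\theta/4)$-sparse $B$ with orthonormal rows such that*

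$$\kappa(\mathcal K)\le\frac{1+\theta}{1-\theta}\cdot\frac1\gamma .$$

*Proof.* By [12, Corollary 3.3], $\mathcal K^{-1}=\left(\begin{smallmatrix}V&Y\\ Y^T&0\end{smallmatrix}\right)$. Thus $AY=0$ and $VA+YB=I$, so $AVA=A$. Testing this on an eigenvector gives $\|V\|\ge1/\gamma$. Since $\|\mathcal K\|\ge1$, the lower bound follows.

For the upper bound, apply Corollary 6.1 with tolerance $\gamma\theta$. With $B=C_0^T$, the eigenvalues of $\mathcal K$ are $\pm1$ and the nonzero eigenvalues of $A$. Taking $B=C^T$ moves them by at most $\gamma\theta$. ∎

The last result needs no gap and no assumption on the nullity. It concerns the situation in [12, section 5.2], where $m$ columns are needed but fewer null vectors exist.

**COROLLARY 6.3.** *Let $A$ be positive semidefinite, with eigenvalues $\lambda_1\le\dots\le\lambda_n$. For every $1\le m<n$ and $\varepsilon>0$ there is an $s(\rho,\varepsilon)$-sparse $C\in\mathbb R^{n\times m}$ with $C^TC=I$ and*

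$$\|AC\|\le\lambda_m+2\varepsilon,\qquad\lambda_{\min}(A+CC^T)\ge\lambda_{m+1}-2\varepsilon .$$

*Proof.* Order the entries of $\Lambda$ increasingly, so that $|\Lambda_{jj}-\lambda_j|\le\varepsilon$, and take the first $m$ columns of $Q$. For $Q\Lambda Q^T$ in place of $A$, both bounds hold with $\varepsilon$ in place of $2\varepsilon$, since $\lambda_{m+1}\le1$. Passing to $A$ costs another $\varepsilon$. ∎

By the minimax principle, no matrix with $m$ orthonormal columns, sparse or dense, can improve on $\lambda_m$ or $\lambda_{m+1}$ in these bounds.

## 7. Discussion and concluding remarks.

For graphs of polynomial growth, sparse orthonormal approximate bases exist for all parts of the spectrum at once. Section 2 shows that the growth hypothesis cannot be replaced by bounded degree. It also shows that, at least over $\mathbb C$, sparsity cannot be replaced by localization.

The proof gives no estimate of $s(\rho,\varepsilon)$, because the K-theory in section 4.3 is applied to whole sequences of matrices. It does not give a practical algorithm either. An explicit bound and an efficient construction are the natural next problems.

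The tolerance is measured relative to $\|A\|$. For a curl-curl matrix the scaled gap $\gamma$ tends to zero with the mesh size, so Corollaries 6.1 and 6.2 are not uniform under refinement. Theorem 1.1 and Corollary 6.3 remain uniform, but at a fixed tolerance they do not distinguish gradients from other modes of very low energy.

Finally, strongly graded meshes and planar graphs of bounded degree need not have polynomial growth. We do not know whether Theorem 1.1 extends to all bounded-degree classes with small separators.
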